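# Sharp Competitive Ratios for Gain Learning in Score-Driven Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A score-driven filter can learn its gain from the product of consecutive scores, or from the exact derivative of its predictive loss. We ask which signal best protects the filter against the best constant gain, when every filter follows its own path and the data are arbitrary. For the Gaussian location filter we compute the worst-case ratio of cumulative squared errors for a family of mirror-descent rules that contains both signals. The ratio does not depend on the gain link. In the local-level case, as the gain interval expands to $(0,1]$, it tends to $2$ for the score product and to infinity for the exact derivative. Pairing the new score with a sum of past scores discounted at a fixed rate lowers the limit to $4/3$. On every gain interval that is stable and does not overshoot, this rule is minimax optimal. In dimension two or more, no deterministic policy for a common gain has a smaller ratio. In dimension one, no policy with vanishing gain increments does. The upper bounds extend to moving comparators and, in a weaker additive form, to non-Gaussian filters.

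## 1. Introduction

A score-driven filter [7, 8] corrects its state by a multiple of the scaled likelihood score. That multiple, the gain, decides how quickly old observations are forgotten. The accelerated model of Blasques et al. [4] lets it vary with the product of consecutive scores. Lillo, Livieri and Palmari [11] show that this product is the negative gradient of a one-step predictive loss, and that the gain recursion is a form of mirror descent. Their regret bounds restart the comparator from the learner's state at every date. As they point out, this is not a comparison with a filter that used another gain throughout.

The natural way to account for the whole path is to differentiate through it. Livieri and Palmari [13] derive the resulting eligibility trace and identify the score product as its one-step truncation. For general contractive systems, Lin et al. [12] show that such gradients give sublinear policy regret when the counterfactual loss is convex in the parameter, and they bound squared gradients otherwise. The loss of a filter is not convex in its gain, even in the Gaussian case.

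In system identification the two signals correspond to pseudo-linear regression and to the recursive prediction-error method [14]. Cantor and Findley [6] characterise the limits of both, and of rules between them, for a misspecified first-order moving average fitted to stationary data. They report cases in which the first method converges to a suboptimal value and the second to an optimal one.

This literature takes the exact derivative as the ideal. We ask instead how much each signal can lose against the best constant gain, and which signal loses least. The answer is neither the score product nor the exact derivative. There are three main results.

1. *The exact ratio of each signal.* For every geometrically discounted trace, with a discount that may depend on the current gain, we find the worst-case loss ratio against constant gains. The score product always has ratio below $2$. The ratio of the exact derivative is unbounded as the filter approaches a unit root.
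2. *A better signal at the same cost.* Suppose the fraction of the forecast error carried to the next date ranges over $[m-r,m+r]$. Fixing the discount at the midpoint $m$ gives the ratio
$$K^\star=1+\frac{r^2}{1-m^2}<\frac43 .$$
3. *A matching lower bound.* In dimension at least two, every gain policy in the sense of [11] has ratio at least $K^\star$, whatever its memory or computing power. In dimension one the same holds for every policy whose increments vanish.

Several ideas are borrowed. Fixed prefilters are classical in recursive identification and adaptive filtering [9, 14], so the contribution lies in the choice of discount and in its guarantee. The upper bound uses a frequency-domain multiplier, in the manner of integral quadratic constraints [15]. It also uses the fact that gradient methods control state-dependent deviations, as in [1, 5]. That a modified search direction can improve an approximation ratio is the principle of non-oblivious local search [10]. Forecasters that replace the filter by a long autoregression [2] are not gain policies, and our lower bound does not apply to them.

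Section 2 sets up the benchmark. Section 3 computes the ratios, and Section 4 gives the lower bound. Section 5 evaluates the constants and treats non-Gaussian filters. Section 6 concludes, and Appendix A contains the proofs.

## 2. A whole-path benchmark for gain policies

**Notation and conventions.** The lag operator is $L$. Constants $C$ may change between lines, but never depend on the horizon or the comparator. Frequencies $\omega$ enter through $c=\cos\omega$, and
$$q_\theta(c):=|1-\theta e^{i\omega}|^2=1+\theta^2-2\theta c=1-c^2+(\theta-c)^2 .$$

### 2.1. Setting and assumptions

Let $y_t\in\mathbb R^n$ have working density $\mathcal N(\lambda_t,\Sigma)$. After a linear change of coordinates, $\Sigma=I$. The inverse-Fisher-scaled score is the forecast error $e_t=y_t-\lambda_t$. With a common scalar gain and scalar persistence $\beta$, the filter is
$$\lambda_{t+1}=b+\beta\lambda_t+\alpha_te_t,\qquad \alpha_t\in\mathcal A=[\alpha_L,\alpha_H].$$
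The local-level and realised-variance filters of [11] have this form.

Put $x_1=y_1-\lambda_1$ and $x_{t+1}=y_{t+1}-b-\beta y_t$. Then
$$e_1=x_1,\qquad e_{t+1}=x_{t+1}+\theta_te_t,\qquad \theta_t:=\beta-\alpha_t. \tag{1}$$
We call $\theta_t$ the *retention*. It ranges over $\Theta=[\theta_-,\theta_+]=[m-r,m+r]$.

**Assumption 2.1 (Stability without overshooting).** $0\le\theta_-<\theta_+<1$.

For $\beta=1$ this says $0<\alpha_L<\alpha_H\le1$. The assumption is maintained for the filter (1) throughout. A data sequence is *admissible* if $\|x_t\|\le1$ for all $t$. No stochastic model is imposed, and a different bound would change only additive constants.

As in [11], a *gain policy* $\pi$ chooses $\alpha_t\in\mathcal A$ as a function of $y_1,\dots,y_t$. In particular it is deterministic. We call it *gradual* if $\alpha_{t+1}-\alpha_t\to0$ on every admissible sequence.

The loss of a policy is $V_T(\pi)=\sum_{t\le T}\|e_t\|^2$, which is twice the negative log score up to an additive constant. A comparator path $a=(a_t)$ in $\mathcal A$ runs (1) on the same data with retention $\varphi_t=\beta-a_t$. It has its own errors $e^a_t$ and its own loss $V_T(a)$. Let $V_T^\star$ be the smallest loss of a constant gain in $\mathcal A$.

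**Definition 2.2 (Competitive ratio).** The ratio $\mathsf R(\pi)$ is the infimum of the $K\ge1$ such that
$$\limsup_{T\to\infty}\ \frac1T\,\sup_{x\text{ admissible}}\{V_T(\pi)-KV_T^\star\}\le0 .$$

If the scale of $\Sigma$ is concentrated out of the likelihood, a loss ratio $K$ is a difference of $\frac n2\log K$ in mean negative log score.

### 2.2. Trace rules

Let $\Psi$ be continuously differentiable and strongly convex on $\mathcal A$, with Bregman divergence $\mathcal B_\Psi$. This covers Euclidean projection and the localised links of [11]. Fix $\eta_t=\eta t^{-1/2}$ with $\eta>0$, and a Lipschitz *discount function* $\Gamma:\Theta\to[0,1)$.

The *trace rule* $\pi_\Gamma$ starts from any $\alpha_1\in\mathcal A$ and $z_1=e_1$. Once $y_{t+1}$ is observed, it sets
$$
\begin{aligned}
\xi_t&=-\langle z_t,e_{t+1}\rangle,\qquad z_{t+1}=e_{t+1}+\gamma_tz_t,\qquad \gamma_t=\Gamma(\theta_t),\\
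\alpha_{t+1}&=\operatorname*{arg\,min}_{\alpha\in\mathcal A}\{\eta_t\xi_t\alpha+\mathcal B_\Psi(\alpha,\alpha_t)\}.
\end{aligned}\tag{2}
$$
Every trace rule is gradual. Three choices matter here.

- The *score product*, $\Gamma\equiv0$, gives the mirror-descent rule of [11].
- The *exact trace*, $\Gamma(\theta)=\theta$, gives the prediction-error signal. At a constant gain, $z_t=\partial\lambda_{t+1}/\partial\alpha$.
- The *midpoint trace* is $\Gamma\equiv m$.

## 3. The competitive ratio of a trace rule

Freeze the retention at $\theta$ and the discount at $\gamma$, and let the learner's errors oscillate at one frequency. A comparator with retention $\varphi$ then incurs $q_\theta(c)/q_\varphi(c)$ times the learner's loss. The mean of $-\xi_t$ per unit of loss is
$$\psi(c):=\frac{c-\gamma}{q_\gamma(c)} .$$

The data can therefore hide a poor gain from the learner in two simple ways. They can use the single frequency $c=\gamma$, or they can balance the frequencies $c=1$ and $c=-1$. The resulting loss ratios are
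$$
\kappa_1=\frac{q_\varphi(\gamma)}{q_\theta(\gamma)},\qquad
\kappa_2=\left\{\frac{1-\gamma}{2}\Big(\frac{1-\theta}{1-\varphi}\Big)^2+\frac{1+\gamma}{2}\Big(\frac{1+\theta}{1+\varphi}\Big)^2\right\}^{-1}.
$$
Write $\kappa(\gamma,\theta,\varphi)=\max\{\kappa_1,\kappa_2\}$. The next identity shows that no other spectrum with zero mean signal is worse.

**Proposition 3.1 (Frequency certificate).** There are locally Lipschitz functions $F,A_1,A_2$ of $(\gamma,\theta,\varphi)\in[0,1)^3$ such that $A_1,A_2\ge0$, $F$ has the sign of $\varphi-\theta$, and, as polynomials in $c$,
$$\kappa\,q_\theta q_\gamma-q_\varphi q_\gamma-F\,(c-\gamma)q_\varphi=4A_1(c-\gamma)^2+4A_2(1-c^2). \tag{3}$$
Moreover,
$$\kappa(\gamma,\theta,\varphi)\le\chi(\gamma,\varphi):=1+\frac{(\varphi-\gamma)^2}{1-\gamma^2}, \tag{4}$$
with equality when $\theta=\gamma$.

See Appendix A.1 for the proof.

Since $\varphi-\theta=\alpha-a$, the multiplier $F$ has the sign of the gain's displacement from the comparator. This lets mirror descent control the multiplier term on any data sequence, whether or not the gain converges.

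**Theorem 3.2 (Exact ratio).** Let
$$K_\Gamma=\max_{\theta,\varphi\in\Theta}\kappa(\Gamma(\theta),\theta,\varphi).$$

(i) For all admissible data, all $T$ and every comparator path $a$,
$$V_T(\pi_\Gamma)\le K_\Gamma V_T(a)+C(1+P_T)\sqrt T,\qquad P_T:=\sum_{t=2}^T|a_t-a_{t-1}| .$$

(ii) In every dimension, and for every $\Psi$, $\eta$ and $\alpha_1$, we have $\mathsf R(\pi_\Gamma)=K_\Gamma$.

See Appendix A.1 for the proof.

**Corollary 3.3 (Four ways to set the gain).**

(i) The score product has ratio at most $1+\theta_+^2<2$, with equality in the first bound if $\theta_-=0$.

(ii) The exact trace has ratio $1+4r^2/(1-\theta_+^2)$.

(iii) The midpoint trace has ratio $K^\star=1+r^2/(1-m^2)<4/3$.

(iv) The smallest ratio of a gain fixed in advance is $(1+r)^2$.

See Appendix A.1 for the proof.

The failure of the exact trace has a simple cause. For a sinusoidal input the long-run loss is proportional to $1/q_\theta(c)$, which is *largest* at $\theta=c$. At that frequency the exact derivative vanishes although the gain is the worst available. If $c$ is slightly below $\theta_+$, then $\theta_+$ is even a strict local minimum on $\Theta$.

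With a fixed discount, the only single frequency that silences the signal is $c=\gamma$, wherever the gain is. The midpoint trace places this frequency where the admissible gains differ least.

**Remark 3.4 (Correct specification).** Fixing the discount does not move the target under the correct model. Let $n=1$ and $x_t=\varepsilon_t-\theta^\circ\varepsilon_{t-1}$, where $\varepsilon_t$ is white noise with unit variance and $\theta^\circ\in\Theta$. For a local-level process, $\beta-\theta^\circ$ is the steady-state Kalman gain. At constant $\theta$ and $\gamma$, the stationary mean of $-\xi_t$ is
$$\frac1{2\pi}\int_{-\pi}^{\pi}\psi\,\frac{q_{\theta^\circ}}{q_\theta}\,\mathrm d\omega .$$
The function $\psi=\operatorname{Re}\{e^{i\omega}/(1-\gamma e^{i\omega})\}$ integrates to zero and increases in $c$. The derivative of $q_{\theta^\circ}/q_\theta$ in $c$ has the sign of $\theta-\theta^\circ$. By Chebyshev's association inequality, so does the integral. The mean update therefore points towards the Kalman gain for every discount.

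## 4. Minimax optimality of the midpoint trace

A general policy might rerun every constant-gain filter at each date, or jump between gains to exploit the current error. The following result shows that, in two or more dimensions, this cannot improve on $K^\star$.

**Theorem 4.1 (Lower bound).**

(i) Let $n\ge2$. There is a constant $C$, depending only on $\Theta$, such that for every gain policy $\pi$ some admissible sequence satisfies
$$V_T(\pi)\ge K^\star V_T^\star-C\quad\text{and}\quad V_T(\pi)\ge T/C\qquad\text{for all }T.$$
Consequently $\mathsf R(\pi)\ge K^\star$.

(ii) Let $n=1$. Every gradual policy has $\mathsf R(\pi)\ge K^\star$.

See Appendix A.2 for the proof.

The construction in (i) is geometric. Each observation is placed at a fixed distance from the forecast of the slowest filter, at a right angle to the gap between that forecast and the learner's. If the gap stays large, the learner loses to the slowest filter. If it stays small, the slowest filter's errors rotate slowly, and the learner loses to the fastest filter. A concave potential shows that alternating between the two regimes does not help. Because $C$ does not depend on the policy, knowing the horizon does not help either.

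Combining the theorem with Corollary 3.3(iii) gives the main conclusion.

**Corollary 4.2 (Minimax ratio).** For $n\ge2$,
$$\min_\pi\mathsf R(\pi)=1+\frac{r^2}{1-m^2},$$
and the midpoint trace attains the minimum. For $n=1$ the same is true of the minimum over gradual policies.

Learning thus changes the order of the worst-case excess loss. On a narrow interval it is about $2r$ for the best gain fixed in advance, and $r^2/(1-m^2)$ for the midpoint trace.

## 5. Calibration and non-Gaussian filters

### 5.1. Local-level ratios

Table 1 evaluates the ratios for $\beta=1$. Its first interval is the one used in the local-level experiment of [11, Section 6.1].

| Rule | $\mathcal A=[0.02,0.80]$ | $\mathcal A=[\epsilon,1]$ | $\epsilon\downarrow0$ |
|---|---|---|---|
| Exact trace | $16.364$ | $1/\{\epsilon(2-\epsilon)\}$ | $\infty$ |
| Best gain fixed in advance | $1.932$ | $(3-\epsilon)^2/4$ | $9/4$ |
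| Score product | $1.885$ | $1+(1-\epsilon)^2$ | $2$ |
| Midpoint trace | $1.233$ | $4/\{4-(1-\epsilon)^2\}$ | $4/3$ |

*Table 1: Worst-case loss relative to the best constant gain in hindsight. The entries do not rank the rules on any particular data-generating process.*

The entry $1.885$ is $\kappa_1$ at $(\theta,\varphi)=(0.2,0.98)$, where $\kappa_1$ is largest. To see that $\kappa_2$ is smaller, use (4) when $\varphi\le0.94$. When $\varphi>0.94$, one squared ratio in $\kappa_2$ is at least $1$ and the other at least $1/9$, so $\kappa_2\le1.8$. The other entries come from Corollary 3.3.

### 5.2. General score-driven filters

A fixed discount also gives a whole-path guarantee for the general recursion of [11],
$$\lambda_{t+1}=b+B\lambda_t+H_t(\lambda_t)\alpha_t .$$
Here $H_t(\lambda)$ is the loading matrix of the scaled score, and $\mathcal A\subset\mathbb R^k$ is compact and convex. Diagonal gains are included.

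Put $\mathcal L_t(\lambda)=-\log p(y_t\mid\lambda)$ and $s_t=-\nabla\mathcal L_t(\lambda_t)$. Fix $\gamma\in[0,1)$, and run the vector form of the mirror step in (2) with
$$\xi_t=-Z_t^\top s_{t+1},\qquad Z_t=H_t(\lambda_t)+\gamma Z_{t-1},\qquad Z_0=0 .$$

**Proposition 5.1 (Additive bound).** Let $\lambda_t^a$ be the path of a constant gain $a\in\mathcal A$, with $\lambda_1^a=\lambda_1$. Suppose both paths stay in a convex set on which, for every $t$, the loss $\mathcal L_t$ is differentiable and $\sigma$-strongly convex, and $\lambda\mapsto(B-\gamma I)\lambda+H_t(\lambda)a$ is $\varrho$-Lipschitz. Suppose also that $s_t$ and $H_t(\lambda_t)$ are bounded. Then, with $C$ depending on these bounds,
$$\sum_{t\le T}\{\mathcal L_t(\lambda_t)-\mathcal L_t(\lambda^a_t)\}\le\frac{\varrho^2}{2\sigma(1-\gamma)^2}\sum_{t\le T}\|s_t\|^2+C\sqrt T .$$

See Appendix A.3 for the proof.

The excess loss is again quadratic in the distance between the comparator's Jacobian and the discount. The case $\gamma=0$ is the rule of [11]. We do not claim that this bound is sharp.

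## 6. Conclusion

For the Gaussian location filter, the worst-case ratio of a trace rule is set by its discount and is unaffected by its link. The score product loses less than a factor of two, while the exact derivative can lose an arbitrarily large factor. A trace with a fixed midpoint discount needs one extra vector of memory and attains the minimax ratio $1+r^2/(1-m^2)$.

The lower bounds concern deterministic policies. We have not determined the minimax ratio of scalar policies that keep making large jumps, or sharp constants for non-Gaussian losses.

## Appendix A. Proofs

We use one stability estimate repeatedly. Suppose bounded sequences satisfy $X_t=\rho_{t-1}X_{t-1}+f_t$ and $\bar X_t=\bar\rho_{t-1}\bar X_{t-1}+\bar f_t$ on an interval $I$ of dates, with $0\le\rho_t\le\theta_+$. Subtracting the recursions and summing a geometric series gives
$$\sum_{t\in I}\|X_t-\bar X_t\|\le C\Big\{1+\sum_{t\in I}|\rho_{t-1}-\bar\rho_{t-1}|+\sum_{t\in I}\|f_t-\bar f_t\|\Big\}. \tag{A.1}$$

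### A.1. Proofs for Section 3: ratios of trace rules

#### Proof of Proposition 3.1

The map $c\mapsto\psi$ is an increasing Möbius map on $[-1,1]$, with $\psi(\gamma)=0$ and $\psi(\pm1)=\pm1/(1\mp\gamma)$. Let $R=q_\theta/q_\varphi$, so that
$$\frac{\mathrm dR}{\mathrm dc}=\frac{2(\varphi-\theta)(1-\theta\varphi)}{q_\varphi(c)^2}. \tag{A.2}$$
As a function of $\psi$, $R$ is constant or Möbius and has no pole on the range of $\psi$. It is therefore convex or concave on that whole range.

Its tangent at $\psi=0$ has the form $(1+F_1\psi)/\kappa_1$. Since $\frac{1-\gamma}2\psi(1)+\frac{1+\gamma}2\psi(-1)=0$, its chord has the form $(1+F_2\psi)/\kappa_2$. By (A.2), both $F_i$ have the sign of $\varphi-\theta$.

Each expression $q_\varphi q_\gamma(\kappa_iR-1-F_i\psi)$ is a polynomial in $c$ of degree at most two. For $i=1$ it has a double zero at $\gamma$, so it equals $4\tilde A_1(c-\gamma)^2$. For $i=2$ it vanishes at $\pm1$, so it equals $4\tilde A_2(1-c^2)$. The quantities $\kappa_i,F_i,\tilde A_i$ are smooth in the parameters.

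If $\kappa_1\ge\kappa_2$, then $R$ lies weakly below its chord at zero and is convex. Hence $\tilde A_1\ge0$, and we take $(F,A_1,A_2)=(F_1,\tilde A_1,0)$. If $\kappa_1\le\kappa_2$, then $R$ is concave, $\tilde A_2\ge0$, and we take $(F_2,0,\tilde A_2)$. When $\kappa_1=\kappa_2$, $R$ is affine and the two choices agree. Any parameter segment joining the two cases contains such a point, so the selection is Lipschitz on compact boxes. This proves (3).

Since $q_\theta(\gamma)\ge1-\gamma^2$, we have $\kappa_1\le\chi$, with equality at $\theta=\gamma$. Also,
$$\chi(\gamma,\varphi)=\frac{(1-\varphi)^2}{2(1-\gamma)}+\frac{(1+\varphi)^2}{2(1+\gamma)} . \tag{A.3}$$
Cauchy–Schwarz now gives $\chi/\kappa_2\ge\big(\frac{1-\theta}2+\frac{1+\theta}2\big)^2=1$. ∎

#### Proof of Theorem 3.2(i)

Let $w_t=\Psi'(\alpha_t)$ and $[w_L,w_H]=\Psi'(\mathcal A)$. By the first-order condition in (2), $w_{t+1}$ is $w_t-\eta_t\xi_t$ clipped to $[w_L,w_H]$. The link $g=(\Psi')^{-1}$ is increasing and Lipschitz. We extend it by constants outside $[w_L,w_H]$.

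Define $v_t=z_t+\varphi_{t-1}v_{t-1}$ and $p_t=(\gamma_t,\theta_t,\varphi_t)$. For $t\le0$, set $p_t=p_1$ and set all vector sequences to zero. The sequences $e,e^a,z,v,\xi$ are uniformly bounded. Thus $|\alpha_{t+1}-\alpha_t|\le C\eta_t$, and
$$D_T:=1+\sum_{t=2}^T\|p_t-p_{t-1}\|\le C(\sqrt T+P_T).$$
Write $X_t\simeq\bar X_t$ when $\sum_{t\le T}\|X_t-\bar X_t\|\le CD_T$.

*Step 1: a common input.* At date $t$, abbreviate $p_{t-1}$ to $(\gamma,\theta,\varphi)$, and multiply lag polynomials with these coefficients held fixed. Shifting the date of a coefficient by one or two periods preserves $\simeq$. The defining recursions therefore give, in turn,
$$z_{t-1}\simeq L(1-\varphi L)v_t,\qquad e_t\simeq(1-\gamma L)(1-\varphi L)v_t,$$
$$x_t\simeq(1-\theta L)(1-\gamma L)(1-\varphi L)v_t .$$
The sequence $\tilde e_t=(1-\theta L)(1-\gamma L)v_t$ then satisfies $\tilde e_t-\varphi_{t-1}\tilde e_{t-1}\simeq x_t$. The comparator's errors satisfy this relation exactly, so (A.1) gives $e_t^a\simeq\tilde e_t$.

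*Step 2: summing the certificate.* Evaluate $\kappa,F,A_1,A_2$ at $p_{t-1}$. By Step 1 and boundedness,
$$\kappa\|e_t^a\|^2-\|e_t\|^2-F\langle e_t,z_{t-1}\rangle-A_1\|(1-2\gamma L+L^2)v_t\|^2-A_2\|(1-L^2)v_t\|^2\simeq Q_t,$$
where
$$Q_t=\sum_{0\le i\le j\le2}k_{ij}(p_{t-1})\langle v_{t-i},v_{t-j}\rangle$$
is obtained by substituting the lag polynomials. The coefficients $k_{ij}$ are Lipschitz.

The symbol of this form is $\sum k_{ij}\cos((j-i)\omega)$. Its five terms contribute
$$\kappa q_\theta q_\gamma,\quad -q_\varphi q_\gamma,\quad -F(c-\gamma)q_\varphi,\quad -4A_1(c-\gamma)^2,\quad -4A_2(1-c^2).$$
By (3) the symbol vanishes, so $\sum_{j-i=d}k_{ij}=0$ for $d=0,1,2$. Shifting the $(i,j)$ term by $i$ dates now shows that $|\sum_{t\le T}Q_t|\le CD_T$. Since $A_1,A_2\ge0$ and $\kappa\le K_\Gamma$,
$$V_T(\pi_\Gamma)\le K_\Gamma V_T(a)+\sum_{t<T}F(p_t)\xi_t+CD_T. \tag{A.4}$$

*Step 3: a potential for the multiplier.* For a gain $a\in\mathcal A$, define
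$$\Phi_a(w)=F\big(\Gamma(\beta-g(w)),\,\beta-g(w),\,\beta-a\big),\qquad U_a(w)=\int_{\Psi'(a)}^w\Phi_a .$$
The function $\Phi_a(w)$ is Lipschitz in $(a,w)$ and has the sign of $g(w)-a$. Hence $U_a\ge0$, and clipping to $[w_L,w_H]$ does not increase $U_a$. On that interval,
$$U_a(w)=\int_{w_L}^w\max(\Phi_a,0)+\int_w^{w_H}\max(-\Phi_a,0),$$
so $U_a(w)$ is bounded and Lipschitz in $a$.

Because $U_{a_t}'$ is Lipschitz and $U_{a_t}'(w_t)=F(p_t)$,
$$U_{a_{t+1}}(w_{t+1})\le U_{a_t}(w_t)-\eta_tF(p_t)\xi_t+C\eta_t^2+C|a_{t+1}-a_t| .$$
Divide by $\eta_t$ and sum by parts, using that $1/\eta_t$ increases. This gives
$$\sum_{t<T}F(p_t)\xi_t\le\frac{C(1+P_T)}{\eta_T}+C\sum_{t<T}\eta_t\le C(1+P_T)\sqrt T .$$
Substitution in (A.4) completes the proof. ∎

#### Proof of Theorem 3.2(ii)

Part (i) gives $\mathsf R(\pi_\Gamma)\le K_\Gamma$. For the converse we use one coordinate. Fix $\theta$ in the interior of $\Theta$, $\varphi\in\Theta$ and $i\in\{1,2\}$. Put $\gamma=\Gamma(\theta)$ and $w^\circ=\Psi'(\beta-\theta)$. By continuity it suffices to show that $\mathsf R(\pi_\Gamma)\ge\kappa_i(\gamma,\theta,\varphi)$.

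*Step 1: steering the gain.* The data can prescribe the trace, through $e_{t+1}=z_{t+1}-\gamma_tz_t$ and $x_{t+1}=e_{t+1}-\theta_te_t$. They are admissible if $|z_t|\le1/4$ for all $t$. The signal is then
$$-\xi_t=z_tz_{t+1}-\gamma_tz_t^2 .$$
A non-zero constant trace makes this positive and bounded away from zero. An alternating trace makes it negative and bounded away from zero. Since $\eta_t\to0$ and $\sum\eta_t=\infty$, we can bring $w_{t_0}$ arbitrarily close to $w^\circ$ at an arbitrarily late date $t_0$.

*Step 2: holding the gain.* For $s$ near $\gamma$, define
$$\zeta_t^{1,s}=\sqrt2\cos(t\arccos s),\qquad \zeta_t^{2,s}=\sqrt{\tfrac{1+s}2}+(-1)^t\sqrt{\tfrac{1-s}2}.$$
Both patterns satisfy $\zeta_t^2\le2$. Over any $N$ consecutive dates, the averages of $\zeta_t^2$ and $\zeta_t\zeta_{t+1}$ are $1+O(1/N)$ and $s+O(1/N)$.

Take $\delta>0$ small and $N=\lceil\delta^{-2}\rceil$. After $t_0$, proceed in blocks of $N$ dates with $z_t=\zeta_t^{i,s}/6$. Choose $s=\gamma+\delta$ if $w\le w^\circ$ at the start of the block, and $s=\gamma-\delta$ otherwise.

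Let $\mathcal W$ be a closed interval centred at $w^\circ$ and contained in $(w_L,w_H)$, so small that $w_t\in\mathcal W$ implies $|\gamma_t-\gamma|\le\delta/4$ and $|\theta_t-\theta|\le\delta$. Over a block that starts at date $t$ and stays in $\mathcal W$, the increment of $w$ is
$$\frac{N\eta_t}{36}\,(s-\gamma+\mathrm{err}),\qquad|\mathrm{err}|\le\frac\delta2+\frac CN+\frac{CN}t .$$
For small $\delta$ and large $t_0$, this increment points towards $w^\circ$. Within any block, $w$ moves by at most $CN\eta_{t_0}$. Choose $t_0$ so that $\mathcal W$ contains all points within $|w_{t_0}-w^\circ|+2CN\eta_{t_0}$ of $w^\circ$. Induction over blocks then keeps $w_t$ in $\mathcal W$ for all $t\ge t_0$.

*Step 3: the losses.* Let $a=\beta-\varphi$. By (A.1), on each block $6e_t$ and $6e^a_t$ are within $O(\delta)$ on average of the stationary responses
$$(1-\gamma L)\zeta_t\qquad\text{and}\qquad(1-\varphi L)^{-1}(1-\theta L)(1-\gamma L)\zeta_t .$$
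At $s=\gamma$, the spectral measure $\nu_i$ of the pattern, in the variable $c$, is a unit mass at $\gamma$ if $i=1$. It has masses $(1\pm\gamma)/2$ at $\pm1$ if $i=2$. Hence
$$\frac{36V_T(\pi_\Gamma)}T=\int q_\gamma\,\mathrm d\nu_i+O(\delta)+o(1),\qquad\frac{36V_T(a)}T=\int\frac{q_\gamma q_\theta}{q_\varphi}\,\mathrm d\nu_i+O(\delta)+o(1).$$
The integrals equal $1-\gamma^2$ and $(1-\gamma^2)/\kappa_i$. For any $K<\kappa_i$, a small enough $\delta$ therefore makes $V_T(\pi_\Gamma)-KV_T^\star$ grow linearly. ∎

#### Proof of Corollary 3.3

By (4), $K_\Gamma\le\max_{\theta,\varphi}\chi(\Gamma(\theta),\varphi)$. Equality holds if this maximum is attained at a point with $\Gamma(\theta)=\theta$. Such points are $(\theta,\varphi)=(0,\theta_+)$ in (i) when $\theta_-=0$, $(\theta_+,\theta_-)$ in (ii), and $(m,\theta_+)$ in (iii). For the strict bound in (iii), note that $1-m>r$, and hence $1+m>r+2m\ge3r$.

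For (iv), Parseval's identity bounds the ratio of a fixed retention $\theta$ by $\max_{c,\varphi}q_\varphi(c)/q_\theta(c)$. By the monotonicity in (A.2), this equals
$$\max\Big\{\frac{1-\theta_-}{1-\theta},\ \frac{1+\theta_+}{1+\theta}\Big\}^2 .$$
Constant or alternating inputs attain it asymptotically. The numerators sum to $2(1+r)$ and the denominators to $2$, so the expression is at least $(1+r)^2$. Equality holds at $\theta=m/(1+r)\in\Theta$. ∎

### A.2. Proofs for Section 4: the lower bound

#### Proof of Theorem 4.1

Write $\varphi=\theta_+$ and $\chi(\tau)=\chi(\tau,\varphi)$. Let $h_t$ be the errors of the constant retention $\varphi$. The data can prescribe them, through $x_1=h_1$ and $x_{t+1}=h_{t+1}-\varphi h_t$.

We keep $\|h_t\|\le\sqrt2$, so that $x/3$ is admissible. The policy is run on $x/3$. This divides every loss by nine, and we omit that factor. Put
$$E_T=\sum_{t\le T}\|h_t\|^2,\qquad S_T=\sum_{t<T}\langle h_t,h_{t+1}\rangle-mE_T .$$

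By (A.3), $\chi$ is convex, and $\chi(m)=K^\star$. Its tangent at $m$ gives, for $|\tau|<1$,
$$\chi(\tau)+\mu(\tau-m)\ge K^\star,\qquad\mu:=-\chi'(m)=\frac{2r(1-m\varphi)}{(1-m^2)^2}\in\Big(0,\frac{2r}{1-m^2}\Big]. \tag{A.5}$$

*Step 1: the two extreme gains.* The errors of the constant retention $\theta_-$ are obtained from $h$ by the causal filter $(1-\theta_+L)/(1-\theta_-L)$. Its squared modulus is $R=q_{\theta_+}/q_{\theta_-}$. By (A.2) and $\theta_-\ge0$, $R$ is concave in $c$. Moreover $R(m)=1$ and $-R'(m)=\nu:=4r/(1-m^2+r^2)$. Thus $R(c)\le1-\nu(c-m)$.

Apply Parseval's identity to $h$ truncated after date $T$. It shows that the retention $\theta_-$ has loss at most $E_T-\nu S_T$. The retention $\theta_+$ has loss $E_T$. Since $K^\star\nu=4r/(1-m^2)\ge\mu$, we may average the two losses with weight $\mu/(K^\star\nu)$ on the first. This gives
$$K^\star V_T^\star\le K^\star E_T-\mu S_T. \tag{A.6}$$

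*Step 2: the construction for $n\ge2$.* Work in a fixed plane, with every $h_t$ a unit vector. The gap $d_t=e_t-h_t$ satisfies
$$d_1=0,\qquad d_{t+1}=\theta_td_t-(\varphi-\theta_t)h_t. \tag{A.7}$$
In particular, $d_{t+1}$ is determined before $h_{t+1}$ is chosen. Let $\ell_t=\|d_t\|$. Induction in (A.7) gives $\ell_t\le\varphi$, so $\|e_t\|\ge1-\varphi$. This proves the second inequality in (i).

Let $\ell_*=\mu(1-\varphi)/2$, and let $t_0\le\infty$ be the first date with $\ell_{t_0}\ge\ell_*$. For $t<t_0$, take $h_t=h_1$. For $t\ge t_0$, take $h_t\perp d_t$ with $\langle h_t,h_{t-1}\rangle\ge0$. Define
$$c_t=\langle h_t,h_{t+1}\rangle,\qquad Y_t=\|e_t\|^2+\mu(c_t-m)-K^\star .$$
Then $\sum_{t\le T}Y_t=V_T(\pi)-K^\star E_T+\mu S_T+\mu c_T$. By (A.6), it remains to show that $\sum_{t\le T}Y_t\ge-C$.

For $t<t_0-1$ we have $c_t=1$ and $\|e_t\|^2\ge1-2\ell_*$. Since $\chi(\varphi)=1$, (A.5) at $\tau=\varphi$ gives $Y_t\ge\mu(1-\varphi)-2\ell_*=0$. The single term $Y_{t_0-1}$ is bounded.

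*Step 3: a concave potential.* Let $t\ge t_0$. Orthogonality in (A.7) gives $\ell_{t+1}^2=\theta_t^2\ell_t^2+(\varphi-\theta_t)^2$, which is positive by induction. In the orthonormal basis $(h_t,d_t/\ell_t)$ we read off
$$c_t=\frac{\theta_t\ell_t}{\ell_{t+1}},\qquad\sqrt{1-c_t^2}=\frac{\varphi-\theta_t}{\ell_{t+1}} .$$
Put $u_t=1/\ell_t$. Eliminating the learner's choice $\theta_t$ leaves
$$\varphi u_{t+1}=\sqrt{1-c_t^2}+c_tu_t. \tag{A.8}$$

The map $\tau\mapsto u=\sqrt{1-\tau^2}/(\varphi-\tau)$ is an increasing bijection from $[0,\varphi)$ to $[1/\varphi,\infty)$. Let $\tau_t$ correspond to $u_t$. Then
$$\|e_t\|^2=1+\ell_t^2=\chi(\tau_t),\qquad\varphi u_t=\sqrt{1-\tau_t^2}+\tau_tu_t .$$
Subtract the last identity from (A.8), and bound $\sqrt{1-c_t^2}$ by its tangent at $\tau_t$. We obtain
$$\varphi(u_{t+1}-u_t)\le(c_t-\tau_t)M(u_t),$$
where
$$M(u):=u-\frac{\tau}{\sqrt{1-\tau^2}}=\frac{1-\varphi\tau}{\varphi-\tau}\cdot\frac1{\sqrt{1-\tau^2}} .$$

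Both factors of $M$ are positive and increasing in $\tau\in[0,\varphi)$. Therefore $W(u)=\varphi\int_{1/\varphi}^u\mathrm dv/M(v)$ is non-negative, increasing and concave, and
$$c_t-\tau_t\ge W'(u_t)(u_{t+1}-u_t)\ge W(u_{t+1})-W(u_t).$$
By (A.5) at $\tau_t$, we have $Y_t\ge\mu(c_t-\tau_t)$. The sum telescopes:
$$\sum_{t=t_0}^TY_t\ge-\mu W(u_{t_0})\ge-\mu W(1/\ell_*).$$
The right-hand side depends only on $\Theta$. This proves the first inequality in (i). For $K<K^\star$ it follows that
$$V_T(\pi)-KV_T^\star\ge(1-K/K^\star)V_T(\pi)-C,$$
which grows linearly. Hence $\mathsf R(\pi)\ge K^\star$.

*Step 4: gradual scalar policies.* Fix $N$, set $h_1=0$, and divide the later dates into blocks of length $N$. Let $\tau$ be the retention chosen at the last date before a block. On that block take $h_t=\sqrt2\cos(t\arccos\tau)$.

Since the policy is gradual, $|\theta_t-\tau|\le1/N$ throughout every sufficiently late block. Apply (A.1) to $e_t=\theta_{t-1}e_{t-1}+h_t-\varphi h_{t-1}$. The block averages of $h_t^2$, $h_th_{t+1}$ and $e_t^2$ are then
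$$1,\qquad\tau,\qquad q_\varphi(\tau)/q_\tau(\tau)=\chi(\tau),$$
each up to $O(1/N)$, uniformly in $\tau\in\Theta$. By (A.5), (A.6) and $\chi\ge1$,
$$V_T(\pi)\ge K^\star V_T^\star-CT/N-o(T),\qquad V_T(\pi)\ge T-CT/N-o(T).$$
For any $K<K^\star$, a large enough $N$ makes $V_T(\pi)-KV_T^\star$ grow linearly. This proves (ii). ∎

### A.3. Proofs for Section 5: general filters

#### Proof of Proposition 5.1

Let $d_t=\lambda_t^a-\lambda_t$ and abbreviate $H_t=H_t(\lambda_t)$. Then $d_1=0$ and
$$d_{t+1}-\gamma d_t=f_t+H_t(a-\alpha_t),\qquad\|f_t\|\le\varrho\|d_t\| .$$
Strong convexity bounds the loss difference at date $t$ by $\langle s_t,d_t\rangle-\frac\sigma2\|d_t\|^2$. With $\bar s_t=\sum_{j=t}^T\gamma^{j-t}s_j$,
$$\sum_{t\le T}\langle s_t,d_t\rangle=\sum_{t<T}\langle\bar s_{t+1},f_t\rangle+\sum_{t\le j<T}\gamma^{j-t}\langle s_{j+1},H_t(a-\alpha_t)\rangle .$$

The first sum is at most $\frac\sigma2\sum\|d_t\|^2+\frac{\varrho^2}{2\sigma}\sum\|\bar s_t\|^2$. Young's convolution inequality gives $\sum\|\bar s_t\|^2\le(1-\gamma)^{-2}\sum\|s_t\|^2$.

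In the second sum, $\|\alpha_j-\alpha_t\|\le C(j-t)\eta_t$. Replacing $\alpha_t$ by $\alpha_j$ therefore costs at most $C\sqrt T$ and leaves $\sum_{j<T}\langle\xi_j,\alpha_j-a\rangle$. If $\Psi$ is $\sigma_\Psi$-strongly convex, the standard mirror-descent bound for linear losses ([3]; [11, Section 5]) states that this is at most
$$\frac{\sup_{\mathcal A\times\mathcal A}\mathcal B_\Psi}{\eta_T}+\frac1{2\sigma_\Psi}\sum_{j<T}\eta_j\|\xi_j\|^2\le C\sqrt T .$$
Adding the bounds proves the claim. ∎

## References

[1] M. Ş. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. Preprint, 2024.

[2] O. Anava, E. Hazan, S. Mannor and O. Shamir. Online learning for time series prediction. *COLT*, 2013.

[3] A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters* 31, 2003.

[4] F. Blasques, P. Gorgi and S. J. Koopman. Accelerating score-driven time series models. *Journal of Econometrics* 212, 2019.

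[5] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei and W. Zheng. On tractable Φ-equilibria in non-concave games. *NeurIPS*, 2024.

[6] J. L. Cantor and D. F. Findley. Recursive estimation of possibly misspecified MA(1) models: convergence of a general algorithm. *IMS Lecture Notes–Monograph Series* 52, 20–47, 2006.

[7] D. Creal, S. J. Koopman and A. Lucas. Generalized autoregressive score models with applications. *Journal of Applied Econometrics* 28, 2013.

[8] A. C. Harvey. *Dynamic Models for Volatility and Heavy Tails*. Cambridge University Press, 2013.

[9] C. R. Johnson, Jr. Adaptive IIR filtering: current results and open issues. *IEEE Transactions on Information Theory* 30, 1984.

[10] S. Khanna, R. Motwani, M. Sudan and U. Vazirani. On syntactic versus computational views of approximability. *SIAM Journal on Computing* 28, 1998.

[11] F. Lillo, G. Livieri and G. Palmari. Online learning of scale parameters in score-driven filters. arXiv:2608.09218, 2026.

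[12] Y. Lin, J. A. Preiss, E. Anand, Y. Li, Y. Yue and A. Wierman. Online adaptive policy selection in time-varying systems: no-regret via contractive perturbations. *NeurIPS*, 2023. arXiv:2210.12320.

[13] G. Livieri and G. Palmari. Adaptive gain learning in score-driven filters: eligibility traces and quasi-traces. arXiv:2612.21960, 2026.

[14] L. Ljung and T. Söderström. *Theory and Practice of Recursive Identification*. MIT Press, 1983.

[15] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control* 42, 1997.
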